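\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\RH}{\mathcal{RH}_\infty}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\rank}{\operatorname{rank}}

\title{\LARGE \bf Exact sensitivity metrics for anomaly impact analysis in stable LTI systems and their sharp limitations under separated real zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The output-to-output gain (OOG) measures the damage that a stealthy attack can cause, and the input-to-input gain (IIG) measures the energy of a fault that a disturbance can hide. For scalar systems, Dong, Zhang, Nguyen and Teixeira bounded both metrics from below through the $\mathcal{H}_\infty$ norm of a ratio $S$ of transfer functions. They then bounded this norm through the non-minimum phase (NMP) zeros of $S$ and $1-S$. This paper sharpens both steps. For stable systems of any dimension, we determine when the IIG is zero or infinite, and show that it is otherwise given exactly by one semidefinite program. When the disturbance cannot be decoupled, we also find its infimum over all stable post-filters. For scalar systems in which the NMP zeros of $S$ and of $1-S$ form two nonempty sets in disjoint real intervals, we obtain the best possible lower bound in terms of these zeros. It is given by an eigenvalue of a product of two explicit Hankel matrices. It exceeds the earlier bound whenever there are at least three zeros, by a factor that can be arbitrarily large.
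\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{INTRODUCTION}
An anomaly detector can be judged by the worst anomaly that it misses. For attacks, this idea leads to the OOG of~\cite{TSJ}. For faults, the usual criteria are ratios such as $\mathcal{H}_\infty/\mathcal{H}_-$~\cite{Ding}, which treat faults and disturbances one at a time. The authors of~\cite{DZNT} proposed the IIG in order to treat them together.

For scalar linear time-invariant (LTI) systems, the analysis in~\cite{DZNT} has two steps. First, the OOG and a restricted version of the IIG are bounded from below through the norm of a ratio $S$. Second, $\|S\|_\infty$ is bounded from below through the NMP zeros of $S$ and $1-S$. The computation of the unrestricted IIG and the multivariable case are left open there, and the second bound is not shown to be tight.

That bound follows the Poisson integral method of Freudenberg and Looze~\cite{FL}. Nevanlinna--Pick interpolation gives the best bound when $S$ is only required to equal $0$ and $1$ at given points; see~\cite{Chen}. Here, however, we also know that $S$ takes these values \emph{nowhere else} in the right half-plane. Such constraints arise in simultaneous stabilization~\cite{Blondel}. Using covering maps, Bergweiler and Eremenko decided when a function with a single zero and a single $1$-point of given multiplicities exists~\cite{BE1}. They also gave a non-sharp necessary condition for separated real zeros and $1$-points~\cite[Theorem~1.4]{BE2}. Recently, Ji, Wang and Yu determined the Belgian chocolate threshold and Goldberg's second constant~\cite{JWY1,JWY2}. These results concern existence, whereas a performance limitation requires the least possible norm.

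This paper makes three contributions.
(1) \textit{Exact metrics}: For stable multivariable systems, we compute the unrestricted IIG exactly (Theorem~\ref{thm:exact}).
(2) \textit{Best detector}: For disturbances that cannot be decoupled, we find the infimum of the IIG over all stable post-filters (Theorem~\ref{thm:filter}).
(3) \textit{Sharp limitations}: For scalar systems with any number of separated real NMP zeros, we replace the bound of~\cite[Theorem~2]{DZNT} by the best possible one (Theorem~\ref{thm:sharp}). It can exceed both that bound and the Nevanlinna--Pick bound by an arbitrarily large factor. Complex or interleaved zeros are not covered by this third result.

\noindent\textbf{Notation:}
The open right half-plane is $\Cp$, and an NMP zero is a zero in $\Cp$. The Euclidean and spectral norms are written $|\cdot|$. The conjugate transpose and the pseudoinverse of $G$ are $G^*$ and $G^\dagger$. The set $\RH$ consists of the real rational, proper, stable matrices, with norm $\|\cdot\|_\infty$, and $G^\sim(s)\triangleq G(-s)^\top$. Ranks of transfer matrices are normal ranks. A \emph{stable left inverse} is a left inverse in $\RH$. A matrix in $\RH$ has one exactly when it has full column rank on the closed right half-plane and at infinity. The space $\mathcal{L}_{2e}$ consists of the real, locally square integrable signals on $[0,\infty)$. For $u\in\mathcal{L}_{2e}$, $\|u\|\in[0,\infty]$ is the $\mathcal{L}_2$ norm and $G[u]$ is the response of $G$ from rest.

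%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem formulation}
We recall the two metrics and the bounds to be improved. The closed loops are assumed stable, so that $T_r,T_p,T_d,T_f$ below belong to $\RH$. Their dimensions are arbitrary unless stated otherwise.

\subsection{Output-to-output gain}
An attack $a$ produces a residual $y_r=T_r[a]$ and a performance output $y_p=T_p[a]$. The OOG is
\begin{align}\label{eq:OOG}
\gamma_O\triangleq\sup\{\|y_p\|^2:\ a\in\mathcal{L}_{2e},\ \|y_r\|\le1\}.
\end{align}

\subsection{Input-to-input gain}
A disturbance $d$ and a fault $f$ with $n_f$ components produce the residual $r=T_d[d]+T_f[f]$.

\begin{definition}[Undetectable faults~\cite{DZNT}]
A fault $f\in\mathcal{L}_{2e}$ is undetectable if some $d$ with $\|d\|\le1$ satisfies
\begin{align}\label{eq:undet}
\|T_d[d]+T_f[f]\|\le\|T_d[d]\|.
\end{align}
\end{definition}

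The IIG is
\begin{align}\label{eq:IIG}
\gamma_I\triangleq\sup\{\|f\|^2:\ f\text{ is undetectable}\}.
\end{align}
The restricted gain $\tilde\gamma_I\le\gamma_I$ studied in~\cite{DZNT} admits only faults with $T_f[f]=-2T_d[d]$ for some $\|d\|\le1$.

A designer may pass $r$ through a post-filter $R\in\RH$ with any number of rows. We write $\gamma_I(R)$ for the IIG of the pair $(RT_d,RT_f)$.

\subsection{Problem statement}
For scalar signals, let $S_O\triangleq T_p/T_r$ and $S_I\triangleq T_d/T_f$. Theorem~1 of~\cite{DZNT} gives
\begin{align}\label{eq:old1}
\gamma_O\ge\|S_O\|_\infty^2,\qquad \gamma_I\ge\tilde\gamma_I\ge4\|S_I\|_\infty^2.
\end{align}
Let $S$ be either ratio. List the NMP zeros of $S$ as $\alpha_1,\dots,\alpha_{n_\alpha}$ and those of $1-S$ as $\beta_1,\dots,\beta_{n_\beta}$, with multiplicity. Put
\begin{align*}
\mathcal{B}_\alpha(s)=\prod_i\frac{s-\alpha_i}{s+\bar\alpha_i},\qquad
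\mathcal{B}_\beta(s)=\prod_k\frac{s-\beta_k}{s+\bar\beta_k}.
\end{align*}
Theorem~2 of~\cite{DZNT} states that $\|S\|_\infty\ge M_0$, where
\begin{align}\label{eq:old2}
M_0\triangleq\max_{i,k}\left\{|\mathcal{B}_\alpha(\beta_k)|^{-1},\ |\mathcal{B}_\beta(\alpha_i)|^{-1}-1\right\}.
\end{align}
We address two questions:
\begin{enumerate}
\item What are the exact values behind~\eqref{eq:old1}, and how far can a post-filter reduce the IIG?
\item What is the largest number that can replace $M_0$, given the same zeros?
\end{enumerate}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main results}

\subsection{Exact expressions for OOG and IIG}
Part~(i) of the first theorem is a factorization form of the zero conditions in~\cite{TSJ}, included because we use it below. Part~(ii) is the new statement.

\begin{theorem}[Exact values of OOG and IIG]\label{thm:exact}
Let $T_r,T_p,T_d,T_f\in\RH$.

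(i) The OOG is finite if and only if $T_p=XT_r$ for some $X\in\RH$. In that case,
\begin{align}\label{eq:OOGexact}
\gamma_O=\operatorname*{ess\,sup}_{\omega}\,|T_p(j\omega)T_r(j\omega)^\dagger|^2.
\end{align}

(ii) Suppose that $T_d^\sim T_f\not\equiv0$. The IIG is finite if and only if $T_f$ has a stable left inverse. In that case,
\begin{align}\label{eq:IIGexact}
\frac1{\gamma_I}=&\max_{\lambda_d,\lambda_f\ge0}\ \lambda_d\lambda_f\\
&\ \textup{s.t. }\ T_f^*(I-\lambda_dT_dT_d^*)T_f\succeq\lambda_fI\ \text{ on }j\mathbb{R}.\notag
\end{align}
If instead $T_d^\sim T_f\equiv0$, then $\gamma_I=0$ when $\rank T_f=n_f$, and $\gamma_I=\infty$ otherwise.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

Problem~\eqref{eq:IIGexact} reduces to a semidefinite program. Let $(A,B,C,D)$ be a minimal realization of the matrix obtained by stacking $T_f$, $T_d^\sim T_f$ and $I$. Then $(A,B)$ is controllable and $A$ has no imaginary eigenvalues. By the Kalman--Yakubovich--Popov lemma~\cite{Rantzer}, the constraint in~\eqref{eq:IIGexact} holds exactly when some $P=P^\top$ satisfies
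\begin{align*}
\begin{bmatrix}A^\top P+PA&PB\\B^\top P&0\end{bmatrix}
+\begin{bmatrix}C^\top\\D^\top\end{bmatrix}\Pi\begin{bmatrix}C&D\end{bmatrix}\preceq0,
\end{align*}
where $\Pi=\operatorname{diag}(-I,\lambda_dI,\lambda_fI)$. Maximizing $t$ subject to this inequality and $\left[\begin{smallmatrix}\lambda_d&t\\t&\lambda_f\end{smallmatrix}\right]\succeq0$ gives $\gamma_I=t^{-2}$.

\begin{remark}[Shared NMP zeros]
According to~\cite[Remark~1]{DZNT}, NMP zeros common to $T_f$ and $T_d$ cancel. This is true for $\tilde\gamma_I$ but not for $\gamma_I$. For $T_d=T_f=(s-1)/(s+1)$, we have $\tilde\gamma_I=4$, while Theorem~\ref{thm:exact} gives $\gamma_I=\infty$.
\end{remark}

\begin{corollary}[Relation with the $\mathcal{H}_\infty/\mathcal{H}_-$ ratio]\label{cor:ratio}
Let $T_f$ be square with $T_f^{-1}\in\RH$, let $T_d\not\equiv0$, and put $J=\|T_d\|_\infty\|T_f^{-1}\|_\infty$. Then $J^2\le\gamma_I\le4J^2$.
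\end{corollary}
\begin{proof}
The constraint in~\eqref{eq:IIGexact} becomes $\lambda_dT_dT_d^*+\lambda_f(T_fT_f^*)^{-1}\preceq I$. It implies $\lambda_d\le\|T_d\|_\infty^{-2}$ and $\lambda_f\le\|T_f^{-1}\|_\infty^{-2}$. It holds when each multiplier is half of its upper bound.
\end{proof}

\subsection{Fundamental limitation analysis}
We first determine the limit that no post-filter can pass. We assume that
\begin{align}\label{eq:nodec}
\rank\begin{bmatrix}T_f&T_d\end{bmatrix}<n_f+\rank T_d,
\end{align}
which says that no filter removes the disturbance and retains every fault. For scalar systems, \eqref{eq:nodec} holds whenever $T_d\not\equiv0$. Define
\begin{align*}
\nu\triangleq\sup\{|x|:\ &T_f(j\omega)x=T_d(j\omega)y,\\
&|y|\le1,\ \omega\in[0,\infty]\},
\end{align*}
where $x$ and $y$ are complex vectors.

\begin{theorem}[Limitation over all post-filters]\label{thm:filter}
Let $T_d,T_f\in\RH$ satisfy~\eqref{eq:nodec}. If $T_f$ has no stable left inverse, then $\gamma_I(R)=\infty$ for every $R\in\RH$. Otherwise,
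\begin{align*}
\inf_{R\in\RH}\gamma_I(R)=4\nu^2.
\end{align*}
If, in the latter case, $T_f$ is square, then $\nu=\|T_f^{-1}T_d\|_\infty$ and $R=T_f^{-1}$ attains the infimum.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

Thus, when $T_f^{-1}\in\RH$, the quantity $4\|S_I\|_\infty^2$ in~\eqref{eq:old1} is the IIG after the best post-filter. It remains to find how small $\|S\|_\infty$ can be for given zeros.

\begin{definition}[Separated real zeros]
Two nonempty lists $(\alpha_i)$ and $(\beta_k)$ of positive numbers, with repetitions allowed, are separated if $\max\alpha_i<\min\beta_k$ or $\max\beta_k<\min\alpha_i$. We denote by $\mathcal{S}$ the set of scalar $S\in\RH$ for which these are the complete lists of NMP zeros of $S$ and $1-S$, respectively.
\end{definition}

The substitution $s\mapsto1/s$ preserves $\RH$ and its norm, and it exchanges the two orders. In the second order, we therefore replace all zeros by their reciprocals. From now on, $\max\alpha_i<\rho<\min\beta_k$ for some $\rho$.

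For $0<q<1$, consider the infinite Hankel matrix
\begin{align*}
H(q)\triangleq\frac1\pi\left[\frac{q^{\,l+l'+1/2}}{l+l'+1/2}\right]_{l,l'\ge0},
\end{align*}
and let $h(q)$ be its norm on $\ell_2$. Put
\begin{align}
&H_\alpha\triangleq\sum_iH(\alpha_i^2/\rho^2),\qquad H_\beta\triangleq\sum_kH(\rho^2/\beta_k^2),\notag\\
&\sigma\triangleq\sqrt{\lambda_{\max}(H_\alpha H_\beta)}.\label{eq:sigma}
\end{align}
The Appendix shows that $\sigma$ does not depend on $\rho$ and that $h$ is an increasing bijection of $(0,1)$ onto itself. The matrix entries decay geometrically, so both quantities can be evaluated by truncation. Finally, let
\begin{align}\label{eq:Mstar}
M^\star\triangleq
\begin{cases}
\dfrac{1+h^{-1}(\sigma)}{1-h^{-1}(\sigma)},&\sigma<1,\\[2mm]
\infty,&\sigma\ge1.
\end{cases}
\end{align}

\begin{theorem}[Sharp limitation for separated real zeros]\label{thm:sharp}
For separated real zeros, $\mathcal{S}$ is nonempty if and only if $\sigma<1$, and
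\begin{align}\label{eq:sharp}
\inf_{S\in\mathcal{S}}\|S\|_\infty=M^\star.
\end{align}
Consequently, every stable scalar system whose ratio $S_O$, respectively $S_I$, has these zero lists satisfies
\begin{align}\label{eq:sharpgain}
\gamma_O\ge(M^\star)^2,\quad\text{respectively}\quad\gamma_I(R)\ge4(M^\star)^2
\end{align}
for all $R\in\RH$. For each such pair of lists, neither bound can be increased.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

In other words, when $\sigma<1$, the zeros act together like a single pair with ratio $h^{-1}(\sigma)$. The next result compares this limit with~\eqref{eq:old2}.

\begin{corollary}[Comparison with the Poisson bound]\label{cor:compare}
For separated real zeros, the following statements hold.

(i) If $n_\alpha=n_\beta=1$, then $M^\star=M_0$. In all other cases, $M^\star>M_0$.

(ii) Already for $n_\alpha=2$ and $n_\beta=1$, the ratio $M^\star/M_0$ takes arbitrarily large finite values.

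(iii) If $\max\alpha_i<\min\beta_k$ and $(\sum_i\alpha_i)(\sum_k\beta_k^{-1})\ge\pi^2/4$, then $M^\star=\infty$.
\end{corollary}
\begin{proof}
If all $\alpha_i$ equal $\alpha$ and all $\beta_k$ equal $\beta$, the choice $\rho^2=\alpha\beta$ gives
\begin{align}\label{eq:twopoint}
\sigma=\sqrt{n_\alpha n_\beta}\;h(\alpha/\beta).
\end{align}

(i) For a single pair, \eqref{eq:twopoint} gives $M^\star=(\beta+\alpha)/(\beta-\alpha)=M_0$. In general, we may assume $M^\star<\infty$. By the theorems of Montel and Hurwitz, a minimizing sequence in $\mathcal{S}$ has a subsequential limit $S$, holomorphic in $\Cp$, with the same zero lists and $|S|<M\triangleq M^\star$.

The function $M(1-S)/(M^2-S)$ is bounded by $1$ and has the zeros $\beta_k$, so it is bounded by $|\mathcal{B}_\beta|$. Evaluation at $\alpha_i$ gives $M\ge|\mathcal{B}_\beta(\alpha_i)|^{-1}$. Likewise, $|S|\le M|\mathcal{B}_\alpha|$ gives $M\ge|\mathcal{B}_\alpha(\beta_k)|^{-1}$, and equality forces $S=M\mathcal{B}_\alpha$. That function takes the value $1$ exactly $n_\alpha$ times in $\Cp$. It has a positive derivative on $(\max\alpha_i,\infty)$, which contains all $\beta_k$. Hence equality requires $n_\alpha=n_\beta=1$.

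(ii) In~\eqref{eq:twopoint}, let $\alpha/\beta$ increase to $h^{-1}(1/\sqrt2)<1$. Then $M^\star\to\infty$, while $M_0$ stays bounded.

(iii) Both matrices have positive entries. Thus $\sigma^2$ is at least the product of their $(0,0)$ entries, which is $4\pi^{-2}(\sum_i\alpha_i)(\sum_k\beta_k^{-1})$.
\end{proof}

When $n_\beta=1$, the least norm in the Nevanlinna--Pick problem is $|\mathcal{B}_\alpha(\beta_1)|^{-1}\le M_0$. Part~(ii) therefore gives an unbounded improvement over the interpolation bound as well.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Numerical examples}
The decimal values in this section are approximate and are not used in any proof.

First, let $T_d=T_f=(s+\varepsilon)/(s+1)$ with $0<\varepsilon\le1$. The bound~\eqref{eq:old1} is $4$. The constraint in~\eqref{eq:IIGexact} reads $\lambda_dx+\lambda_f/x\le1$ for $x\in[\varepsilon^2,1]$, which gives $\gamma_I=(\varepsilon+1/\varepsilon)^2$. Since $J=1/\varepsilon$, both constants in Corollary~\ref{cor:ratio} are sharp.

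Second, take the example of~\cite{DZNT} with $\tau=20$:
\begin{align*}
T_f(s)&=\frac{(s+0.1)(s+0.2)(s+0.6)}{(s+0.3)(s+0.4)(s+0.5)},\\
T_d(s)&=\frac{(s+1)(s-0.04)(s-20)}{(s+0.3)(s+0.4)(s+0.5)}.
\end{align*}
Here $2\|S_I\|_\infty\approx229$, whereas $\sqrt{\gamma_I}\approx280$. Nearly worst-case faults combine the two frequencies $0$ and approximately $0.26$. The post-filter $T_f^{-1}$ lowers $\sqrt{\gamma_I}$ to $2\|S_I\|_\infty$.

Third, let the NMP zeros be a double zero $\alpha$ of $S$ and a simple zero $\beta$ of $1-S$. With $q_0=h^{-1}(1/\sqrt2)\approx0.904$, formula~\eqref{eq:twopoint} gives the following values.
\begin{center}
\begin{tabular}{c|ccc}
$\alpha/\beta$&$0.5$&$0.8$&$\uparrow q_0$\\\hline
$M_0$&$9$&$81$&$\approx391$\\
$M^\star$&$\approx11.5$&$\approx1.6\cdot10^3$&$\to\infty$
\end{tabular}
\end{center}
The value $(1-q_0)/(1+q_0)\approx0.0505$ agrees with the existence threshold obtained by a different method in~\cite[Theorem~1.6]{BE1}.

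The effect does not require multiple zeros. For $(\alpha_i)=(4,5)$ and $(\beta_k)=(6,7)$, we have $M_0=65$. Corollary~\ref{cor:compare}(iii) shows that both metrics are in fact infinite, since $9\cdot13/42>\pi^2/4$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{CONCLUSIONS}
We computed the IIG of stable multivariable systems exactly and, for disturbances that cannot be decoupled, found its infimum over post-filters. For scalar systems with separated real NMP zeros, we obtained the best lower bounds on the OOG and IIG that these zeros imply. The proof of the last result uses a positive integral kernel, which our construction does not provide for complex or interleaved zeros. Those cases are left open.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix

We use two elementary facts.

(F1) If $G\in\RH$, $u\in\mathcal{L}_{2e}$ and $v=G[u]\in\mathcal{L}_2$, then $\hat v(j\omega)$ lies in the range of $G(j\omega)$ for almost every $\omega$. Indeed, let the rows of $Y\in\RH$ form a basis of the rational left null space of $G$. Then $Y[v]=0$, and $\ker Y(j\omega)$ equals that range at all but finitely many $\omega$.

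(F2) For $0<\omega<\infty$ and a complex vector $x$, call $b_T(t)=\sqrt{2/T}\,\re(xe^{j\omega t})$, $0\le t\le T$, a \emph{burst}. Its spectrum concentrates at $\pm\omega$ as $T\to\infty$. Hence $\|Gb_T\|_{\mathcal{L}_2(\mathbb{R})}\to|G(j\omega)x|$ for every real rational $G$ that is bounded on $j\mathbb{R}$ and acts as a Fourier multiplier.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
(i) Suppose that $T_p=XT_r$ with $X\in\RH$. If $\|y_r\|\le1$, then (F1) gives
\begin{align*}
\hat y_p=X\hat y_r=XT_rT_r^\dagger\hat y_r=T_pT_r^\dagger\hat y_r.
\end{align*}
So $\gamma_O$ is at most the right side of~\eqref{eq:OOGexact}, which is at most $\|X\|_\infty^2$. Bursts with $x=T_r(j\omega)^\dagger y$, for unit vectors $y$ in the range of $T_r(j\omega)$, give the reverse inequality.

Conversely, let $\gamma_O<\infty$. The scalar ring $\RH$ is a principal ideal domain, so there is a Smith form $T_r=UEV$ with $U,V$ invertible in $\RH$ and $E$ rectangular diagonal~\cite{Vid}. Let $\epsilon_i$ be the diagonal entry in column $i$ of $E$, or zero if there is none. Let $P_i$ be column $i$ of $T_pV^{-1}$. Attacks along column $i$ of $V^{-1}$ give a constant $c>0$ such that
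\begin{align*}
\|P_i[w]\|\le c\,\|\epsilon_i[w]\|\quad\text{for all scalar }w\in\mathcal{L}_{2e}.
\end{align*}
If $\epsilon_i=0$, then $P_i=0$. Otherwise, let $k$ be the relative degree of $\epsilon_i$, and take $w=(\epsilon_i^{-1}(s+1)^{-k})[u]$ with $u\in\mathcal{L}_2$. It follows that $(P_i/\epsilon_i)(s+1)^{-k}$ is stable, and bursts give $|P_i/\epsilon_i|\le c$ on $j\mathbb{R}$. Hence $P_i/\epsilon_i\in\RH$. Thus $T_pV^{-1}=X_0E$ with $X_0\in\RH$, and we take $X=X_0U^{-1}$.

(ii) We first eliminate the disturbance. Write $v=T_f[f]$. Condition~\eqref{eq:undet} forces $v\in\mathcal{L}_2$, and it is then equivalent to $\|v\|^2\le-2\langle T_d[d],v\rangle$. Maximizing over $\|d\|\le1$, we see that $f$ is undetectable exactly when $v\in\mathcal{L}_2$ and
\begin{align}\label{eq:elim}
\|v\|^2\le2c(v),\qquad c(v)\triangleq\|T_d^\sim v\|_{\mathcal{L}_2[0,\infty)}.
\end{align}
Note that $c(v)\le\|T_d^\sim v\|_{\mathcal{L}_2(\mathbb{R})}$, and that equality is approached by delaying $f$.

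If $T_d^\sim T_f\equiv0$, then $c(v)=0$ by (F1). The undetectable faults are then the solutions of $T_f[f]=0$. They form a linear space, which is trivial exactly when $\rank T_f=n_f$. This proves the last assertion.

From now on, let $T_d^\sim T_f\not\equiv0$. By delaying and scaling, we find $f_0\in\mathcal{L}_2$ that satisfies~\eqref{eq:elim} strictly. Suppose that $T_f$ has no stable left inverse. Part~(i) with $(T_p,T_r)=(I,T_f)$ gives signals $g_k$ with $\|T_f[g_k]\|\to0$ and $\|g_k\|\to\infty$, where infinite norms are allowed. For large $k$, the fault $f_0+g_k$ satisfies~\eqref{eq:elim}. Hence $\gamma_I=\infty$.

Now suppose that $T_f$ has a stable left inverse. Every undetectable fault then belongs to $\mathcal{L}_2$. For feasible $\lambda_d,\lambda_f>0$, Parseval's identity and~\eqref{eq:elim} give
\begin{align*}
\lambda_f\|f\|^2\le\|v\|^2-\lambda_dc(v)^2\le2c(v)-\lambda_dc(v)^2\le1/\lambda_d.
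\end{align*}
Thus $\gamma_I\le1/(\lambda_d\lambda_f)$.

To obtain equality, consider the compact set of pairs
\begin{align*}
(p,q)=\left(|x|^2,\ |T_d(j\omega)^*T_f(j\omega)x|^2\right)
\end{align*}
with $\omega\in[0,\infty]$ and $|T_f(j\omega)x|=1$. Let $\mathcal{W}$ be its convex hull. The constraint in~\eqref{eq:IIGexact} says that $\lambda_fp+\lambda_dq\le1$ on $\mathcal{W}$. Let $(p_0,q_0)$ maximize $pq$ on $\mathcal{W}$, and note that $p_0q_0>0$. Differentiation along segments from this point gives $p/(2p_0)+q/(2q_0)\le1$ on $\mathcal{W}$. Hence $\lambda_f=1/(2p_0)$ and $\lambda_d=1/(2q_0)$ are feasible. It remains to show that $\gamma_I\ge4p_0q_0$.

The point $(p_0,q_0)$ lies on a supporting line of $\mathcal{W}$. It is therefore a convex combination of two generating pairs, with weights $\theta$ and $1-\theta$. Approximate each pair by a burst, using nearby frequencies if $\omega$ is $0$ or $\infty$. Add the bursts with coefficients $\sqrt\theta$ and $\sqrt{1-\theta}$. As in the time-shift argument of Megretski and Treil~\cite{MT}, all cross terms tend to zero when the bursts are moved apart. After delaying the sum, we obtain faults with
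\begin{align*}
\|v\|\to1,\qquad\|f\|^2\to p_0,\qquad c(v)^2\to q_0.
\end{align*}
The multiples $2c(v)\|v\|^{-2}f$ satisfy~\eqref{eq:elim}, and their energies tend to $4p_0q_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:filter}]
Suppose that $\gamma_I(R)<\infty$. If $(RT_d)^\sim RT_f\equiv0$, then $\rank RT_f=n_f$ by Theorem~\ref{thm:exact}. At a generic frequency, $T_fx=T_dy$ would then imply $|RT_fx|^2=y^*(RT_d)^*RT_fx=0$, and so $x=0$. This contradicts~\eqref{eq:nodec}. Hence $RT_f$ has a stable left inverse, and so does $T_f$. Moreover, \eqref{eq:IIGexact} applies to $(RT_d,RT_f)$.

Take optimal multipliers. Their constraint also holds at $\omega=\infty$ by continuity. For $(x,y,\omega)$ as in the definition of $\nu$, put $v=RT_fx=RT_dy$ and $c=|(RT_d)^*v|$. Then $|v|^2\le c$, so
\begin{align*}
\lambda_f|x|^2\le|v|^2-\lambda_dc^2\le c-\lambda_dc^2\le1/(4\lambda_d).
\end{align*}
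Therefore $\gamma_I(R)\ge4\nu^2$.

For the converse, let $L$ be a stable left inverse of $T_f$. Put $N=I-T_fL$, $D_1=LT_d$ and $D_2=NT_d$. The equation $T_fx=T_dy$ is equivalent to $D_2y=0$ and $x=D_1y$. Fix $g>\nu$. For some $k>0$,
\begin{align*}
D_1^*D_1\preceq g^2(I+kD_2^*D_2)\quad\text{for all }\omega\in[0,\infty].
\end{align*}
Otherwise, compactness would give a frequency and a unit vector $y$ with $D_2y=0$ and $|D_1y|\ge g$. Define
\begin{align*}
E=(I+kD_2^\sim D_2)^{-1},\qquad L_1=L-kD_1ED_2^\sim N.
\end{align*}
Then $L_1T_f=I$ and $L_1T_d=D_1E$. On $j\mathbb{R}$ we have $ED_1^*D_1E\preceq g^2E\preceq g^2I$.

The rational matrix $W=L_1^\sim L_1+N^\sim N$ is bounded on $j\mathbb{R}$. It is positive definite there and at infinity, because $Nv=0$ implies $v=T_fL_1v$. It thus has a spectral factorization $W=R^\sim R$ with $R,R^{-1}\in\RH$~\cite{ZDG}. Now $RT_f$ has the stable left inverse $LR^{-1}$, and
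\begin{align*}
(RT_f)^\sim RT_f=I,\qquad(RT_f)^\sim RT_d=D_1E.
\end{align*}
With $e=\sup_\omega|D_1E|\le g$, the constraint in~\eqref{eq:IIGexact} becomes $\lambda_de^2+\lambda_f\le1$. Theorem~\ref{thm:exact} gives $\gamma_I(R)=4e^2\le4g^2$. If $T_f$ is square, then $N=0$, and we may take $R=T_f^{-1}$ with $e=\nu$.
\end{proof}

Three lemmas prepare the proof of Theorem~\ref{thm:sharp}. Lifting to a covering space is the method used in~\cite{BE1} for $\mathbb{C}\setminus\{0,1\}$. We apply it to the twice-punctured disc, whose hyperbolic geometry was studied in~\cite{HS}. The passage between jump conditions and Cauchy integral equations is a standard Riemann--Hilbert technique; see~\cite{IIKS}.

Write $\alpha=\max\alpha_i$ and $\beta=\min\beta_k$, and put
\begin{align*}
m(x)=\#\{i:\alpha_i>x\},\qquad n(y)=\#\{k:\beta_k<y\}.
\end{align*}
Let $K:\mathcal{L}_2(0,\alpha)\to\mathcal{L}_2(\beta,\infty)$ have the positive kernel
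\begin{align*}
K(y,x)=\frac2\pi\,\frac{y\sqrt{m(x)n(y)}}{y^2-x^2}.
\end{align*}
Its norm is unchanged when all zeros are scaled by a common factor, so we may take $\rho=1$. Let $U$ and $V$ send the $l$th unit vector of $\ell_2$ to $\sqrt{2m(x)/\pi}\,x^{2l}$ and $\sqrt{2n(y)/\pi}\,y^{-2l-1}$, respectively. The geometric series gives $K=VU^*$, and integration gives $U^*U=H_\alpha$ and $V^*V=H_\beta$. Hence
\begin{align}\label{eq:Knorm}
\|K\|=\sigma.
\end{align}
In particular, $\sigma$ does not depend on $\rho$. It is continuous in the zeros, since $H(q)$ is continuous in the Hilbert--Schmidt norm.

Let $\Omega=\Cp\setminus((0,\alpha]\cup[\beta,\infty))$, which is simply connected. We call a holomorphic function $F$ \emph{real} if $F(\bar s)=\overline{F(s)}$.

\begin{lemma}[Covering map]\label{lem:cover}
For every $\kappa>1$, there are $M_\kappa>1$ and a real holomorphic covering $\Lambda:\Cp\to\{|w|<M_\kappa\}\setminus\{0,1\}$ that maps $(0,\infty)$ bijectively onto $(0,1)$ and satisfies
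\begin{align}\label{eq:Phi}
\Lambda(\zeta)=\Phi_0(e^{-\pi\zeta/\kappa})=\Phi_1(e^{-\pi/(\kappa\zeta)}).
\end{align}
Here $\Phi_0,\Phi_1$ are real and holomorphic in the unit disc, with $\Phi_0(0)=0$ and $\Phi_1(0)=1$. They map $(-1,1)$ onto $(-M_\kappa,1)$ and $(0,M_\kappa)$, respectively, with nonvanishing derivative.
\end{lemma}
\begin{proof}
We follow the classical construction of the modular function. Consider the quadrilateral
\begin{align*}
\Delta=\{\zeta\in\Cp:\ -\kappa<\im\zeta<0,\ \im(1/\zeta)<\kappa\}.
\end{align*}
Map it conformally onto the upper half of the unit disc, sending the vertices $-j\kappa,\infty,-j/\kappa$ to $-1,0,1$. The fourth vertex $0$ goes to a point $1/M_\kappa\in(0,1)$. Let $\Lambda$ be $M_\kappa$ times this map.

The three sides of $\Delta$ inside $\Cp$ are disjoint complete hyperbolic geodesics, so repeated reflections of $\Delta$ tile $\Cp$. These sides are mapped onto $(-M_\kappa,0)$, $(0,1)$ and $(1,M_\kappa)$. Schwarz reflection extends $\Lambda$ so that adjacent tiles go to opposite half-discs, joined along one of these intervals. This extension is the required covering.

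Compositions of two reflections show that $\Lambda$ is unchanged when $2j\kappa$ is added to $\zeta$ or to $1/\zeta$. This gives~\eqref{eq:Phi}. The bounded functions $\Phi_0,\Phi_1$ extend to the origin with the stated values. They are injective in a slit neighborhood of the origin, since $\Lambda$ is injective on the union of $\Delta$, its complex conjugate and $(0,\infty)$. Their derivatives at the origin are therefore nonzero. The other assertions follow from the correspondence of the sides and from $\Lambda'\ne0$.
\end{proof}

\begin{lemma}[Necessary condition]\label{lem:nec}
If $S\in\mathcal{S}$ and $\|S\|_\infty\le M_\kappa$, then $\kappa\sigma\le1$.
\end{lemma}
\begin{proof}
Since $S$ is not constant, $|S|<M_\kappa$ in $\Cp$. By continuity, $S<1$ on $(0,\beta)$ and $S>0$ on $(\alpha,\infty)$. We can thus write $S=\Lambda\circ\psi$, where $\psi:\Omega\to\Cp$ is holomorphic and positive on $(\alpha,\beta)$.

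Invert $\Phi_0$ on $(-1,1)$. The function $\chi=\Phi_0^{-1}\circ S$ is real analytic on $(0,\beta)$ and has the zeros $\alpha_i$ with their multiplicities. On $(\alpha,\beta)$ we have $\psi=-(\kappa/\pi)\log\chi$. Continue this identity to the left, just above the real axis. Each zero increases $\arg\chi$ by $\pi$ times its multiplicity. The same argument applies to $1/\psi$ and $\Phi_1$, moving to the right, where the argument decreases. Apart from the listed zeros, we obtain
\begin{align}\label{eq:jump}
\begin{aligned}
\im\psi(x+j0)&=-\kappa m(x),&&0<x<\beta,\\
\im\big(1/\psi(y+j0)\big)&=\kappa n(y),&&y>\alpha.
\end{aligned}
\end{align}

For $\im z>0$, put $g(z)=\sqrt z/\psi(\sqrt z)$. Since $|\arg\psi|<\pi/2$, the harmonic function $\arg g=\arg\sqrt z-\arg\psi$ is bounded. It is therefore the Poisson integral of its boundary values. These lie in $[0,\pi]$ on the negative axis. By~\eqref{eq:jump}, they lie in $[0,\pi/2]$ on the positive axis and vanish on $(\alpha^2,\beta^2)$.

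Split the boundary values into their parts on $(-\infty,\alpha^2)$ and $(\beta^2,\infty)$. This gives $g=g_1g_2$, where both factors are zero-free with arguments in $[0,\pi]$. By reflection, $g_1$ extends across $(\alpha^2,\infty)$ and $g_2$ across $(-\infty,\beta^2)$, with positive values there.

We use the Stieltjes representation~\cite[Appendix]{KN}: a function that is holomorphic off $[b,\infty)$, is positive on $(-\infty,b)$, and has nonnegative imaginary part in the upper half-plane equals $c+\int_{[b,\infty)}(t-z)^{-1}d\mu(t)$ with $c\ge0$ and $\mu\ge0$. The density of the absolutely continuous part of $\mu$ is $1/\pi$ times the boundary imaginary part. Applied to $1/g_1(-z)$ and $g_2(z)$, it yields
\begin{align*}
\frac1{g_1(z)}&=c_1+\int_{(-\infty,\alpha^2]}\frac{d\mu_1(t)}{z-t},\\
g_2(z)&=c_2+\int_{[\beta^2,\infty)}\frac{d\mu_2(t)}{t-z}.
\end{align*}
Set $F_1(s)=s/g_1(s^2)$ and $F_2(s)=g_2(s^2)$, so that $\psi=F_1/F_2$. Let $0<x<\alpha$ and $y>\beta$. By~\eqref{eq:jump}, the density of $\mu_1$ at $x^2$ is $\kappa m(x)F_2(x)/(\pi x)$, and that of $\mu_2$ at $y^2$ is $\kappa n(y)F_1(y)/\pi$. Discarding all other terms, which are nonnegative, gives
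\begin{align*}
F_1(y)&\ge\frac{2\kappa}\pi\int_0^\alpha\frac{y\,m(x)F_2(x)}{y^2-x^2}\,dx,\\
F_2(x)&\ge\frac{2\kappa}\pi\int_\beta^\infty\frac{y\,n(y)F_1(y)}{y^2-x^2}\,dy.
\end{align*}
Thus the positive functions $\phi_1=\sqrt nF_1$ and $\phi_2=\sqrt mF_2$ satisfy $\kappa K\phi_2\le\phi_1$ and $\kappa K^*\phi_1\le\phi_2$ pointwise.

We finish with Schur's test. For $u\in\mathcal{L}_2(0,\alpha)$, the Cauchy--Schwarz inequality gives $|\kappa Ku|^2\le\phi_1\cdot\kappa K(|u|^2/\phi_2)$. Integration gives $\|\kappa Ku\|\le\|u\|$, and the claim follows from~\eqref{eq:Knorm}.
\end{proof}

\begin{lemma}[Sufficient condition]\label{lem:suf}
If $\kappa>1$ and $\kappa\sigma<1$, then some $S\in\mathcal{S}$ has $\|S\|_\infty<M_\kappa$.
\end{lemma}
\begin{proof}
\emph{Step 1: a candidate for $\psi$.}
For $t\in[0,1]$, the Neumann series gives $\phi=(I-t\kappa^2K^*K)^{-1}\sqrt m\ge\sqrt m$, which depends continuously on $t$. Define
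\begin{align*}
F_1(s)&=\frac{2\kappa}\pi\int_0^\alpha\frac{s\sqrt{m(x)}\,\phi(x)}{s^2-x^2}\,dx,\\
F_2(s)&=1+\frac{2t\kappa}\pi\int_\beta^\infty\frac{y\,n(y)F_1(y)}{y^2-s^2}\,dy.
\end{align*}
The equation for $\phi$ says that $\phi=\sqrt mF_2$ on $(0,\alpha)$. The function $F_1$ is real, odd and holomorphic off $[-\alpha,\alpha]$. The function $F_2$ is real, even and holomorphic off the real rays $|s|\ge\beta$. Neither vanishes on its domain. Indeed, each integrand of $F_1/s$ and $F_2$ has a fixed sign when $s^2$ is real, and an imaginary part of fixed sign otherwise. Also, $sF_1(s)$ has a positive limit at infinity.

Put $\psi_t=F_1/F_2$. Off the cuts, we claim that
\begin{align}
\psi_t&=\frac\kappa\pi\sum_i\log\frac{s+\alpha_i}{s-\alpha_i}+e_1,&&|s|<\beta,\label{eq:inner}\\
\frac1{\psi_t}&=\frac{t\kappa}\pi\sum_k\log\frac{\beta_k+s}{\beta_k-s}+e_2,&&|s|>\alpha.\label{eq:outer}
\end{align}
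Here $e_1$ and $e_2$ are real, odd and holomorphic throughout $|s|<\beta$ and $|s|>\alpha$, respectively, and $e_2(s)=cs+O(1/s)$ with $c>0$.

For~\eqref{eq:inner}, write
\begin{align*}
F_1(s)=\frac\kappa\pi\sum_i\int_0^{\alpha_i}\frac{2sF_2(x)}{s^2-x^2}\,dx.
\end{align*}
Replacing $F_2(x)$ by $F_2(s)$ produces the logarithms. The difference is holomorphic in $|s|<\beta$, because $F_2$ is even. Now divide by $F_2(s)$. For~\eqref{eq:outer}, replace $yF_1(y)$ by $sF_1(s)$ in the definition of $F_2$. This produces the logarithms, and the difference involves
\begin{align*}
\frac{yF_1(y)-sF_1(s)}{y^2-s^2}=-\frac{2\kappa}\pi\int_0^\alpha\frac{x^2\sqrt m\,\phi\,dx}{(y^2-x^2)(s^2-x^2)}.
\end{align*}
Its integral against $n(y)\,dy$ is holomorphic in $|s|>\alpha$ and is $O(s^{-2})$. Division by $F_1(s)$ proves the claim.

\emph{Step 2: $\psi_1$ maps $\Omega$ into $\Cp$.}
Recall that $\alpha<1<\beta$. Let $\Gamma$ be the closed right unit semicircle. Near $\Gamma$, the function $\psi_t$ is holomorphic, depends continuously on $t$, and is imaginary on $j\mathbb{R}$. Hence $\re\psi_t(s)/\re s$ extends continuously to $[0,1]\times\Gamma$. Let $\delta(t)$ be its minimum over $\Gamma$.

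Suppose that $\delta(t)\ge0$. By~\eqref{eq:inner}, $\re\psi_t$ is superharmonic in $\Cp\cap\{|s|<1\}$, with nonnegative boundary values. By~\eqref{eq:outer}, the same holds for $\re(1/\psi_t)$ in $\Cp\cap\{|s|>1\}$, and its lower limit at infinity is nonnegative. The minimum principle gives $\re\psi_t\ge0$ in $\Omega$. The inequality is strict because $\psi_t$ is not constant. Hopf's boundary lemma then gives a positive inward derivative of $\re\psi_t$ at $\pm j$. Thus $\delta(t)>0$.

The continuous function $\delta$ therefore never vanishes. At $t=0$ we have $F_2=1$ and $e_1=0$, so $\delta(0)\ge0$. Hence $\delta(1)>0$, and $\re\psi_1>0$ in $\Omega$.

\emph{Step 3: a holomorphic solution.}
Put $S=\Lambda\circ\psi_1$ in $\Omega$. By~\eqref{eq:Phi}, \eqref{eq:inner} and~\eqref{eq:outer},
\begin{align*}
S&=\Phi_0\big(\mathcal{B}_\alpha e^{-\pi e_1/\kappa}\big),&&|s|<\beta,\\
S&=\Phi_1\big((-1)^{n_\beta}\mathcal{B}_\beta e^{-\pi e_2/\kappa}\big),&&|s|>\alpha.
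\end{align*}
The arguments of $\Phi_0$ and $\Phi_1$ are holomorphic across the slits. They have modulus less than $1$ there, by continuity and the maximum principle. Thus $S$ extends to a real holomorphic function on $\Cp$ with $|S|<M_\kappa$. The functions $\Phi_0,\Phi_1$ omit $0$ and $1$ except at the origin, where their derivatives are nonzero. So $S$ and $1-S$ have exactly the required zeros.

\emph{Step 4: a rational solution.}
For small $\varepsilon>0$, the map $\eta(s)=(s+\varepsilon)/(1+\varepsilon s)$ sends the closed right half-plane, including infinity, into $\Cp$. By continuity, the lists $(\eta(\alpha_i))$ and $(\eta(\beta_k))$ still satisfy $\kappa\sigma<1$. Apply Steps~1--3 to them and compose the result with $\eta$.

In the variable $\zeta=(s-1)/(s+1)$, this gives a real function that is holomorphic near the closed unit disc. It has the required zeros and $1$-points, omits $0$ and $1$ on the circle, and has maximum modulus less than $M_\kappa$. Write it as $P_0+P_1G$, where $P_0$ is its real Hermite interpolation polynomial at these points, and $P_1$ is the monic polynomial that vanishes at them with the same multiplicities. Replace $G$ by a sufficiently long Taylor polynomial. The interpolation conditions and the strict norm bound persist, and Rouch\'e's theorem excludes further zeros and $1$-points. The result is a real polynomial in $(s-1)/(s+1)$, and so it belongs to $\mathcal{S}$.
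\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We identify $M_\kappa$ by applying the lemmas to a single pair. Let $q_\kappa=(M_\kappa-1)/(M_\kappa+1)$, and take $\alpha_1=q_\kappa$ and $\beta_1=1$. The choice $\rho^2=q_\kappa$ in~\eqref{eq:sigma} gives $\sigma=h(q_\kappa)$. The function $M_\kappa(s-q_\kappa)/(s+q_\kappa)$ belongs to the corresponding set $\mathcal{S}$, so Lemma~\ref{lem:nec} gives $\kappa h(q_\kappa)\le1$. By Schwarz's lemma, no member of this set has norm less than $M_\kappa$. Lemma~\ref{lem:suf} therefore excludes strict inequality, and
\begin{align}\label{eq:calib}
h\left(\frac{M_\kappa-1}{M_\kappa+1}\right)=\frac1\kappa\qquad\text{for all }\kappa>1.
\end{align}

The entries of $H(q)/\sqrt q$ are positive and nondecreasing in $q$, so $h$ is strictly increasing. For a single pair, $K$ is a compression of the Hilbert transform acting on even functions, which is an isometry. Hence $h\le1$, and strict monotonicity gives $h<1$. By~\eqref{eq:calib}, $h$ maps onto $(0,1)$. It also follows that every $M>1$ equals $M_\kappa$ for $\kappa=1/h((M-1)/(M+1))$.

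Return to general separated lists. If $S\in\mathcal{S}$, then $M=\|S\|_\infty>1$, and Lemma~\ref{lem:nec} gives
\begin{align*}
\sigma\le h\left(\frac{M-1}{M+1}\right)<1.
\end{align*}
Thus $M\ge M^\star$. Conversely, if $\sigma<1$ and $M>M^\star$, then Lemma~\ref{lem:suf} gives $S\in\mathcal{S}$ with $\|S\|_\infty<M$. This proves the existence criterion and~\eqref{eq:sharp}.

Finally, consider the metrics. If $\gamma_O<\infty$, then Theorem~\ref{thm:exact} gives $S_O\in\mathcal{S}$ and $\gamma_O=\|S_O\|_\infty^2$. If $\gamma_I(R)<\infty$, then Theorem~\ref{thm:filter} gives $S_I\in\mathcal{S}$ and $\gamma_I(R)\ge4\|S_I\|_\infty^2$. This proves~\eqref{eq:sharpgain}. For $S\in\mathcal{S}$, the systems with $T_r=T_f=1$ and $T_p=T_d=S$ have $\gamma_O=\|S\|_\infty^2$ and $\gamma_I=4\|S\|_\infty^2$. By~\eqref{eq:sharp}, neither bound can be increased.
\end{proof}

\end{document}
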